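\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{How the eigenvalues of a stochastic Hamiltonian system depend on the Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad We consider linear stochastic Hamiltonian systems with deterministic $C^1$ coefficients, driven by a Brownian motion and the compensated jump count of a finite Markov chain with positive transition rates. We assume the monotonicity condition and a definite perturbation of the block $H_{22}$. The associated Riccati equation does not contain the generator $Q$, but the eigenvalues can depend on it. The set of eigenvalues can only shrink when the Perron root $\sigma(Q)$ of the off-diagonal part of $Q$ strictly increases. The value $1$ is critical: this set is at most countable if $\sigma(Q)>1$, whereas one smooth two-dimensional system has a Cantor set of eigenvalues for every chain with $\sigma(Q)<1$. If eigenfunctions need only lie in $L^p$, $1<p<2$, then an explicit open condition at the terminal time makes every large real number an eigenvalue of infinite multiplicity, in any dimension and for any chain. In dimension one, when two explicit coefficients never vanish, we determine all $L^p$ eigenvalues.

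\vspace{2mm}\noindent\textbf{Keywords.}\ Stochastic Hamiltonian system, Markov chain, Perron root, $L^p$ eigenvalue, singular Riccati equation.

\vspace{2mm}\noindent\textbf{MSC2020.}\ 60H10, 60J27, 34B99, 34L15

\section{Introduction}
Stochastic Hamiltonian systems go back to Bismut \cite{B}. They are the forward-backward stochastic differential equations (FBSDEs) that express first-order optimality in stochastic control. A coupled FBSDE may have many solutions or none, and the standard condition for unique solvability is the monotonicity condition of \cite{HP,PW}. For recent criteria in indefinite problems with jumps or regime switching, see \cite{DWXZ,LWZ}.

Peng \cite{P} began the study of the parameter values at which uniqueness is lost, called eigenvalues. For a particular perturbation he found a first eigenvalue in any dimension. In dimension one he found a sequence of simple eigenvalues under the relation $H_{23}=-H_{33}H_{13}$. Wang and Wu \cite{WW} added Poisson noise. Jing and Wang \cite{JW1,JW2} proved that the sequence grows quadratically and allowed time-dependent coefficients. Chen, Hu and Wu \cite{CHW} then treated systems driven by a Brownian motion $B$ and the compensated jump count $\tilde V$ of a Markov chain. In these works the eigenvalues are obtained from a Riccati equation and its dual, and those obtained form a finite set or a sequence.

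The Riccati equation of \cite{CHW} has a curious feature. The generator $Q$ does not occur in it, and the coefficients of $B$ and of $\tilde V$ enter it in exactly the same way. What, then, do the eigenvalues retain of the Markov chain?

In this paper we answer this question under the monotonicity condition and a definite perturbation of $H_{22}$ (Assumption (H1)). Let $\sigma(Q)$ be the Perron root of the off-diagonal part of $Q$. Let $\Sigma_p(\alpha)$ be the set of eigenvalues, for the chain $\alpha$, that have an $L^p$ eigenfunction. The eigenvalues of \cite{CHW} correspond to $p=2$.
\begin{enumerate}
\item If $\sigma(Q')<\sigma(Q)$, then $\Sigma_p(\alpha)\subset\Sigma_p(\alpha')$ for $1<p<\infty$, in any dimension (Theorem \ref{compare}).
\item If $\sigma(Q)>1$, then $\Sigma_2(\alpha)$ is at most countable. For one smooth two-dimensional system, it contains a Cantor set whenever $\sigma(Q)<1$ (Theorems \ref{countable} and \ref{cantor}).
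\item Under an open condition on the coefficients at time $T$, the set $\Sigma_p(\alpha)$ contains a half-line for every $p\in(1,2)$ and every chain, in any dimension (Theorem \ref{halfline}).
\item In dimension one, suppose that $H_{23}+H_{33}H_{13}$ and $H_{24}+H_{44}H_{14}$ never vanish. We find $\Sigma_p(\alpha)$ exactly and show that it contains an interval only if the Riccati solution can reach the pole of the chain before that of the Brownian motion. The moments of the resulting eigenfunctions determine $\sigma(Q)$ (Theorems \ref{oned} and \ref{growth}).
\end{enumerate}
We do not compare chains with equal Perron roots. In particular, countability at $\sigma(Q)=1$ is proved only when all jump rates equal $1$.

Our decoupling lemma is that of \cite{P,CHW}, rewritten in homogeneous coordinates. The comparison of chains combines Doob's $h$-transform with a signed version of the superposition and thinning behind Mehler's formula for Poisson processes \cite{LP}. We use the class of $L^p$ solutions with jumps from Yao \cite{Y}. That weaker integrability of a control enlarges the set of reachable states is known in stochastic controllability \cite{LYZ,WYYY}, and item 3 is a phenomenon of this kind.

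Section 2 fixes the setting. Section 3 transfers solutions from one chain to another and introduces the Riccati equation. Sections 4 and 5 treat the multi-dimensional and the one-dimensional case.

\section{Preliminary and Problem Formulation}
Fix $T>0$. Let $B$ be a one-dimensional Brownian motion and $\alpha$ an independent Markov chain on $\{1,\dots,m\}$, $m\ge2$. The initial state is deterministic, and the generator $Q=(q_{ij})$ has $q_{ij}>0$ for $i\ne j$. We use the augmented filtration $(\mathcal F_t)$ of $(B,\alpha)$. Let $V_t$ be the number of jumps of $\alpha$ up to time $t$, and put
\[
q_i=-q_{ii},\qquad r_t=q_{\alpha_{t-}},\qquad \tilde V_t=V_t-\int_0^tr_s\,\dd s .
\]
Let $Q^\circ$ be $Q$ with its diagonal replaced by zeros, and let $\sigma(Q)$ be the Perron root of $Q^\circ$. For $m=2$ we have $\sigma(Q)=\sqrt{q_{12}q_{21}}$.

We write $a\asymp b$ if $a/b$ lies between two positive constants. Two laws are \emph{comparable} if each has a bounded density with respect to the other. For $1<p<\infty$, let $\mathcal M^p$ be the space of triples $(\eta,\zeta_3,\zeta_4)$, with $\eta$ adapted and c\`adl\`ag and $\zeta_3,\zeta_4$ predictable, such that
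\[
\E\Big[\sup_t|\eta_t|^p+\Big(\int|\zeta_3|^2\dd t\Big)^{p/2}+\int|\zeta_4|^p\dd t\Big]<\infty
\]
on the time interval under consideration. Integrands of $\dd\tilde V$ are always evaluated at left limits.

\subsection{Preliminary}
\begin{lemma}\label{doob}
Let $\sigma=\sigma(Q)$ and $Q^\circ f=\sigma f$ with $f>0$. Let $J$ be the discrete-time chain with $J_0=\alpha_0$ and transition probabilities $Q^\circ_{ij}f_j/(\sigma f_i)$, and let $N$ be an independent Poisson process of rate $\sigma$. Then the laws of $(\alpha_t)$ and $(J_{N_t})$ on $[0,T]$ are comparable. In particular, so are those of $V$ and $N$.
\end{lemma}
\begin{proof}
Consider the paths that visit $i_0,\dots,i_k$. The densities of their jump times under the two laws are $e^{-\int_0^Tr\,\dd t}\prod_lq_{i_{l-1}i_l}$ and $e^{-\sigma T}(f_{i_k}/f_{i_0})\prod_lq_{i_{l-1}i_l}$.
\end{proof}

\begin{lemma}\label{basic}
Let $A_j$ and $\Gamma_j$ be deterministic matrix functions on $[a,b]$.

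(i) Suppose that the $A_j$ are bounded, $(\eta,\zeta_3,\zeta_4)\in\mathcal M^p$, $\eta_b=0$ and
\[
\dd\eta=(A_0\eta+A_3\zeta_3+A_4\zeta_4)\dd t+\zeta_3\dd B+\zeta_4\dd\tilde V .
\]
Then $(\eta,\zeta_3,\zeta_4)=0$.

(ii) Suppose that $1<p\le2$, $\Gamma_3$ is bounded and $\Gamma_4\in L^p(a,b)$. For each $\mathcal F_a$-measurable $u_a\in L^p$, the equation
\begin{equation}\label{u}
\dd u=\Gamma_3u\,\dd B+\Gamma_4u\,\dd\tilde V
\end{equation}
has a unique solution with $\E\sup_t|u_t|^p<\infty$.
\end{lemma}
\begin{proof}
(i) Let $\dd\Psi=-\Psi(A_0\dd t+A_3\dd B+r^{-1}A_4\dd\tilde V)$ with $\Psi_s=I$. Then $\sup|\Psi|$ has all moments. By It\^o's formula, $\Psi\eta$ is a local martingale, and its supremum is integrable. Hence $\eta_s=\E[\Psi_b\eta_b|\mathcal F_s]=0$. The quadratic variation of $\eta$ then gives $\zeta_3=\zeta_4=0$.

(ii) On a subinterval $I$, the Burkholder--Davis--Gundy inequality and the bound $(\sum a_l^2)^{p/2}\le\sum|a_l|^p$ give
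\[
\E\sup_I\Big|\int\Gamma_3u\,\dd B+\int\Gamma_4u\,\dd\tilde V\Big|^p\le C\Big(|I|^{p/2}+\int_I|\Gamma_4|^p\dd t\Big)\E\sup_I|u|^p .
\]
So the Picard map is a contraction on all sufficiently short intervals.
\end{proof}

\subsection{Problem Formulation}
For $\rho\in\mathbb R$ put $H^\rho_{22}=H_{22}-\rho\bar H_{22}$. We consider the system of \cite{CHW} for $\mathbb R^n$-valued processes $x,y,z,\theta$,
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dd x&=[H_{21}x+H^\rho_{22}y+H_{23}z+H_{24}\theta]\dd t+[H_{31}x+H_{32}y+H_{33}z]\dd B\\
&\quad+[H_{41}x+H_{42}y+H_{44}\theta]\dd\tilde V,\\
\dd y&=-[H_{11}x+H_{12}y+H_{13}z+H_{14}\theta]\dd t+z\,\dd B+\theta\,\dd\tilde V .
\end{aligned}\right.
\end{equation}
The four brackets are $\partial_yh^\rho$, $\partial_zh^\rho$, $\partial_\theta h^\rho$ and $\partial_xh^\rho$ for a quadratic Hamiltonian $h^\rho$. The following assumption is in force throughout.

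\medskip\noindent\textbf{Assumption (H1)} The matrices $H=(H_{kl})_{k,l=1}^4$ and $\bar H_{22}$ are symmetric, deterministic and $C^1$ on $[0,T]$, with $H_{34}=0$. For all $t$,
\[
H_{11}>0,\qquad (H_{kl})_{k,l=2}^4<0,\qquad \bar H_{22}<0 .
\]

The first two inequalities are the monotonicity condition. We write
\[
\xi=(x,y),\qquad D_j=H_{2j}+H_{jj}H_{1j}\quad(j=3,4).
\]
The one-dimensional results of \cite{CHW} assume $D_3=D_4=0$.

\begin{definition}
A real number $\rho$ is an $L^p$ eigenvalue if \eqref{sys} has a nonzero solution $(\xi,z,\theta)\in\mathcal M^p$ with $x_0=0$ and $y_T=0$. Such solutions are its eigenfunctions, and the dimension of their span is its multiplicity. The set of $L^p$ eigenvalues is denoted by $\Sigma_p(\alpha)$.
\end{definition}

By Doob's inequality, $p=2$ gives the definition in \cite{CHW}. Applying Lemma \ref{basic}(i) to $\eta=\xi$ shows that
\begin{equation}\label{back}
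\text{a solution of \eqref{sys} in $\mathcal M^p$ with $\xi_T=0$ is zero.}
\end{equation}

\section{Transformations of the Hamiltonian System}
\subsection{Change of the Markov chain}
We shall turn an eigenfunction for one chain into an eigenfunction for a slower chain by averaging. The first lemma will show that the average can be chosen nonzero.

\begin{lemma}\label{newton}
Let $(a_l)_{l\ge1}$ be a bounded real sequence and $t_0<T$. Let $F_0$ be a constant, and let $F_k$ be integrable on $\Delta_k=\{t_0<t_1<\dots<t_k<T\}$, with $\sum_kC^k\|F_k\|_{L^1}<\infty$ for every $C$. Suppose that
\[
\Phi(\nu):=F_0+\sum_{k\ge1}\int_{\Delta_k}F_k\prod_{l=1}^k\big(a_l+\nu(t_l)\big)\,\dd t_1\cdots\dd t_k=0
\]
for every bounded Borel function $\nu$. Then $F_k=0$ for all $k$.
\end{lemma}
\begin{proof}
We use induction on $k$, for all such data at once. The choice $\nu\equiv-a_1$ gives $F_0=0$. Next let $\nu=-a_1$ on $[t_0,s]$ and $\nu=\psi$ on $(s,T]$, where $\psi$ is a nonconstant polynomial with rational coefficients. Then
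\[
\int_s^T(a_1+\psi(t))\,\Phi_t(\psi)\,\dd t=0\qquad\text{for all }s,
\]
where $\Phi_t$ is the series formed on $[t,T]$ from the kernels $F_{k+1}(t,\cdot)$ and the numbers $a_{l+1}$. For almost every $t$, these kernels satisfy the summability hypothesis and $\Phi_t(\psi)=0$ for all such $\psi$. By bounded almost everywhere approximation, $\Phi_t\equiv0$. The induction hypothesis for the $k$-th kernel of $\Phi_t$ gives $F_{k+1}(t,\cdot)=0$.
\end{proof}

\begin{theorem}\label{compare}
Let (H1) hold and $1<p<\infty$. Let $\alpha$ and $\alpha'$ be chains as in Section 2, possibly with different state spaces. If their generators satisfy $\sigma(Q')<\sigma(Q)$, then $\Sigma_p(\alpha)\subset\Sigma_p(\alpha')$.
\end{theorem}
\begin{proof}
Let $(\xi,z,\theta)$ be an $L^p$ eigenfunction for $\alpha$. Write \eqref{sys} as
\begin{equation}\label{abc}
\dd\xi=a\,\dd t+b\,\dd B+c\,(\dd V-r\,\dd t),
\end{equation}
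where $a,b,c$ are linear in $(\xi,z,\theta)$ with deterministic coefficients.

\emph{Step 1: coupling.} Put $\ve=\sigma(Q)-\sigma(Q')$. Take the product of the space of $(B,\alpha')$ with a space carrying a Poisson process $N$ of rate $\ve$ and an independent copy $J$ of the discrete chain of Lemma \ref{doob} for $Q$. We regard $J$ as known at time $0$. On this product define $V=V'+N$, $\alpha_t=J_{V_t}$ and $r_t=q_{\alpha_{t-}}$.

By Lemma \ref{doob} for $Q'$, the law of $V$ is comparable to the Poisson law of rate $\sigma(Q)$. By the same lemma for $Q$, the new law of $(B,\alpha)$ is comparable to the original one. The eigenfunction is a functional of $(B,\alpha)$, so it is defined on the product space, belongs to $\mathcal M^p$ there, and satisfies \eqref{abc}.

\emph{Step 2: averaging.} Put $\tilde N_t=N_t-\ve t$, $\beta=(r-r')/\ve-1$ and
\[
Z_t=e^{-\ve\int_0^t\beta\,\dd s}\prod_{s\le t}(1+\beta_s\Delta N_s).
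\]
This process may change sign. It satisfies $\dd Z=Z_-\beta\,\dd\tilde N$ and $|Z_t|\le C^{1+N_T}$. Since $\dd V-r\,\dd t=\dd\tilde V'+\dd\tilde N-\ve\beta\,\dd t$, It\^o's formula gives
\begin{equation}\label{Zxi}
\dd(Z\xi)=Z_-\big(a\,\dd t+b\,\dd B+c\,\dd\tilde V'\big)+Z_-\big((1+\beta)c+\beta\xi_-\big)\dd\tilde N .
\end{equation}
Let $\E^0$ denote integration over $(N,J)$. For a bounded function $g$ of $J$, define
\[
(\xi',z',\theta')=\E^0\big[g\,(Z\xi,\ Z_-z,\ Z_-\theta)\big].
\]
The bound $C^{1+N_T}$ has all moments under $\E^0$. The inequalities of H\"older and Minkowski therefore give $(\xi',z',\theta')\in\mathcal M^p$.

Multiply \eqref{Zxi} by $g$ and apply $\E^0$. For fixed $(B,\alpha')$ the $\dd\tilde N$ integral is a martingale, so it disappears. The other integrals commute with $\E^0$ by the ordinary and stochastic Fubini theorems. Thus $(\xi',z',\theta')$ solves \eqref{sys} for the chain $\alpha'$, with $x'_0=0$ and $y'_T=0$.

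\emph{Step 3: some average is nonzero.} Suppose that $\xi'_T=0$ for every $g$. Then, for almost every fixed value of $(B,J)$, we have $\xi_T\in L^p$ and $\E[Z_T\xi_T|\alpha']=0$. Fix such a value.

On $\{V_T=k\}$, the variable $\xi_Te^{-\int_0^Tr\,\dd t}$ is a function $F_k$ of the jump times of $V$. These functions satisfy the summability hypothesis of Lemma \ref{newton}, because $\E[C^{V_T}|\xi_T|]<\infty$ for every $C$. For a bounded Borel function $\nu$ let
\[
Z'_T=e^{-\int_0^T\nu\,\dd t}\prod_{s\le T}\big(1+\nu(s)\Delta V'_s/r'_s\big).
\]
We claim that, with $a_l=q_{J_{l-1}}$,
\begin{equation}\label{pair}
\E[Z'_TZ_T\xi_T]=e^{-\int_0^T\nu\,\dd t}\,\Phi(\nu).
\end{equation}
On the left, replace $\nu$ by $\nu+\lambda$ and $\beta$ by $\beta+\lambda/\ve$. For large real $\lambda$, the product $Z'_TZ_T$ is a probability density. By Girsanov's theorem for point processes \cite{Br}, under this density $V'$ and $N$ have intensities $r'+\nu+\lambda$ and $r-r'+\lambda$. Hence $V$ is a birth process whose $l$-th jump occurs at rate $a_l+\nu(t)+2\lambda$. The density of its jump times gives \eqref{pair} with $\nu+2\lambda$ on the right. Both sides are entire in $\lambda$, so we may put $\lambda=0$. This proves the claim.

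Since $Z'_T$ is a function of $\alpha'$, the left side of \eqref{pair} vanishes. Lemma \ref{newton} gives $\xi_T=0$, which contradicts \eqref{back}.
\end{proof}

\begin{remark}
The proof uses only that the coefficients are bounded and deterministic. It therefore applies to every perturbation matrix $\bar H$ considered in \cite{CHW}.
\end{remark}

\subsection{The Riccati equation in homogeneous coordinates}
For real or complex $n\times k$ matrices $X,Y$, put
\[
\Xi=\begin{pmatrix}X\\Y\end{pmatrix},\qquad E_j=X-H_{jj}Y,\qquad G_j=H_{j1}X+H_{j2}Y\quad(j=3,4).
\]
A \emph{frame} is a locally absolutely continuous function $\Xi$, together with $k\times k$ matrix functions $\Gamma_3,\Gamma_4$, such that almost everywhere
\begin{equation}\label{frame}
\left\{\begin{aligned}
\dot X&=H_{21}X+H^\rho_{22}Y+H_{23}Y\Gamma_3+H_{24}Y\Gamma_4,\\
-\dot Y&=H_{11}X+H_{12}Y+H_{13}Y\Gamma_3+H_{14}Y\Gamma_4,\\
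E_j\Gamma_j&=G_j\qquad(j=3,4).
\end{aligned}\right.
\end{equation}
A frame is \emph{regular} if $k=n$ and $E_3,E_4$ are invertible. In that case \eqref{frame} is an ordinary differential equation for $\Xi$. The \emph{terminal frame} is its maximal regular solution with $X_T=I$ and $Y_T=0$. Wherever they are defined, $YX^{-1}$ and $XY^{-1}$ solve the Riccati equation of \cite{CHW} and its dual.

\begin{lemma}\label{decouple}
(i) If $\Xi$ is a frame and $u$ solves \eqref{u}, then
\begin{equation}\label{rep}
(\xi,z,\theta)=(\Xi u,\ Y\Gamma_3u_-,\ Y\Gamma_4u_-)
\end{equation}
solves \eqref{sys}.

(ii) Suppose that the terminal frame is regular on $[a,T]$. Then $X^\top Y$ is symmetric there, and every solution of \eqref{sys} in $\mathcal M^p$ with $y_T=0$ has the form \eqref{rep} on $[a,T]$.
\end{lemma}
\begin{proof}
Part (i) is the product rule. For (ii), write $z_3=z$ and $z_4=\theta$, and put
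\[
\eta=X^\top y-Y^\top x,\qquad \zeta_j=E_j^\top z_j-Y^\top(H_{j1}x_-+H_{j2}y_-).
\]
Equations \eqref{sys} and \eqref{frame} and the symmetry of $H$ give
\[
\dd\eta=-(\Gamma_3^\top\zeta_3+\Gamma_4^\top\zeta_4)\dd t+\zeta_3\dd B+\zeta_4\dd\tilde V,\qquad\eta_T=0 .
\]
By Lemma \ref{basic}, $\eta=0$ and $\zeta_j=0$.

Apply this first to the solutions \eqref{rep}, started at any time from any deterministic $u$. It gives $X^\top Y=Y^\top X$. Since $\Xi$ has rank $n$, the equation $\eta=0$ for a general solution now means that $\xi=\Xi u$ for some $u$. The equation $\zeta_j=0$ becomes
\[
E_j^\top z_j=Y^\top E_j\Gamma_ju_-=E_j^\top Y\Gamma_ju_-,
\]
so $z_j=Y\Gamma_ju_-$. Substitution in \eqref{sys} gives \eqref{u}.
\end{proof}

\section{Multi-dimensional Case}
\subsection{The critical value of the Perron root}
\begin{theorem}\label{countable}
Let (H1) hold. If $\sigma(Q)>1$, or if $q_i=1$ for all $i$, then $\Sigma_2(\alpha)$ is at most countable.
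\end{theorem}
\begin{proof}
Suppose first that $r\equiv1$. Take eigenfunctions for two eigenvalues $\rho\ne\rho'$ and apply It\^o's formula to $\langle x,y'\rangle-\langle x',y\rangle$, which vanishes at $0$ and at $T$. The terms containing $H$ cancel by symmetry, leaving
\[
(\rho-\rho')\,\E\int_0^T\langle\bar H_{22}y,y'\rangle\,\dd t=0 .
\]
An eigenfunction has $y\ne0$, since $y=0$ forces $z=\theta=0$ and $H_{11}x=0$. Distinct eigenvalues thus give nonzero orthogonal vectors in a separable Hilbert space, so there are at most countably many. If $\sigma(Q)>1$, apply Theorem \ref{compare} with $\alpha'$ the two-state chain whose rates are both $1$.
\end{proof}

\begin{theorem}\label{cantor}
There are a system with $n=2$ and $C^\infty$ coefficients satisfying (H1), and a Cantor set $\mathcal K\subset\mathbb R$, such that $\mathcal K\subset\Sigma_2(\alpha)$ for every chain with $\sigma(Q)<1$.
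\end{theorem}
\begin{proof}
\emph{Step 1: the system.} Let $T=1$, and let $\mathcal C\subset(0,\frac1{10})$ be a Cantor set. Choose a smooth strictly decreasing $\phi:[0,\frac1{10}]\to[\frac52,3]$ with $\dot\phi=0$ on $\mathcal C$. Such a function is obtained by integrating a smooth nonpositive function whose zero set is $\mathcal C$. On $[0,\frac1{10}]\times[\frac52,3]$ the function
\[
k(t,\omega)=\omega\cot(\omega(1-t))
\]
is smooth, less than $-1$, and strictly decreasing in $\omega$. Put $\kappa(t)=k(t,\phi(t))$, and extend $\kappa$ smoothly to $[0,1]$ with $\kappa\le-1$.

In this proof, the subscripts $1,2$ on $x,y,\theta$ denote components. With $w=x_1+y_1$, define
\[
h^\rho=\tfrac12(w^2+x_2^2)+\tfrac12(\rho-4)|y|^2+y_1\theta_1+w\theta_2-\tfrac12|z|^2-\tfrac12\theta_1^2+\tfrac12\kappa(t)\theta_2^2 .
\]
Here $H_{11}=I$ and $\bar H_{22}=-I$. For $x=0$ we have
\[
2h^0\le-y_1^2-4y_2^2-|z|^2-(\theta_1-y_1)^2-(\theta_2-y_1)^2,
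\]
so (H1) holds. Let $\mathcal K=\{4+\phi(\tau)^2:\tau\in\mathcal C\}$. By Theorem \ref{compare}, it suffices to treat two-state chains with a constant rate $r<1$.

Fix $\tau\in\mathcal C$, $\omega=\phi(\tau)$ and $\rho=4+\omega^2$. With $z=0$, system \eqref{sys} reads
\begin{equation}\label{ex}
\begin{aligned}
\dd w&=(\omega^2y_1+\theta_1)\dd t+y_1\dd\tilde V,&\dd y_1&=-(w+\theta_2)\dd t+\theta_1\dd\tilde V,\\
\dd x_2&=\omega^2y_2\dd t+(w+\kappa\theta_2)\dd\tilde V,\quad&\dd y_2&=-x_2\dd t+\theta_2\dd\tilde V .
\end{aligned}
\end{equation}
We start from $\xi_0=0$ and look for a nonzero square-integrable $\theta$ that gives $y_T=0$.

\emph{Step 2: the feedback.} The function $\delta(t)=k(t,\omega)-\kappa(t)$ is positive on $[0,\tau)$, and $\delta(\tau)=\dot\delta(\tau)=0$. Extended by zero after $\tau$, it is nonnegative, and its derivative is Lipschitz with some constant $M$. For $t$ near $\tau$,
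\[
0\le\delta\big(t-\dot\delta(t)/M\big)\le\delta(t)-\dot\delta(t)^2/(2M).
\]
This is Glaeser's inequality $\dot\delta^2\le2M\delta$ \cite{G}. Hence $\gamma=(1+1/\delta)^{1/3}$ satisfies
\[
\gamma\to\infty,\qquad \dot\gamma/\gamma=O(\delta^{-1/2})=O(\gamma^{3/2})\qquad\text{as }t\uparrow\tau .
\]
Put $v=\gamma w$, and fix $t_0<\tau$ close to $\tau$. On $[0,\tau)$ let $\theta_2=w_-/\delta$. Let $\theta_1$ be any nonzero bounded function on $[0,t_0]$, and let $\theta_1=\gamma(y_1-v)_-$ on $(t_0,\tau)$. On the latter interval,
\begin{align*}
\dd v&=\big[\gamma^2(y_1-v)+\gamma\omega^2y_1+(\dot\gamma/\gamma)v\big]\dd t+\gamma y_1\dd\tilde V,\\
\dd y_1&=-\gamma^2v\,\dd t+\gamma(y_1-v)\dd\tilde V .
\end{align*}
The positive definite form $U(v,y)=v^2-vy+y^2$ satisfies the two identities
\[
\nabla U(v,y)\cdot(y-v,-v)=-U(v,y),\qquad U(y,y-v)=U(v,y).
\]
By It\^o's formula, $e(t)=\E\,U(v,y_1)$ therefore satisfies
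\[
\dot e=\big((r-1)\gamma^2+O(\gamma^{3/2})\big)e .
\]
If $t_0$ is close enough to $\tau$, it follows that $\frac{\dd}{\dd t}(\gamma^2e)\le-\frac{1-r}2\gamma^4e$ on $(t_0,\tau)$. Thus $e(t)\to0$ as $t\uparrow\tau$, and $\int_{t_0}^\tau\gamma^4e\,\dd t<\infty$. Since $|\theta|^2\le C\gamma^4U(v,y_1)$ there, $\theta$ is square-integrable on $[0,\tau)$.

\emph{Step 3: the terminal condition.} Put $\theta=0$ on $[\tau,1]$. With this input, the linear equation \eqref{ex} has a solution in $\mathcal M^2$ on $[0,1]$. The pair $(w,y_1)$ vanishes at $\tau$, and hence on $[\tau,1]$.

Let $X=\cos(\omega(1-t))$ and $Y=\omega^{-1}\sin(\omega(1-t))$. Before $\tau$ we have $w_-+\kappa\theta_2=(X/Y)\theta_2$, and after $\tau$ both $w$ and $\theta_2$ vanish. Therefore
\[
(x_2,y_2)(t)=(X_t,Y_t)\int_0^{t\wedge\tau}\frac{\theta_2}{Y}\,\dd\tilde V .
\]
Since $Y_T=0$, we obtain $y_T=0$.
\end{proof}

\begin{remark}
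The critical value $1$ reflects the normalization in \cite{CHW}. The drift in \eqref{sys} contains $\theta$, while the compensated quadratic variation contains $r|\theta|^2$, so the symmetry used in Theorem \ref{countable} holds at $r\equiv1$. It is Theorem \ref{compare} that identifies $\sigma(Q)$ as the quantity to compare with $1$. For two states, the alternative is $q_{12}q_{21}>1$ or $q_{12}q_{21}<1$.
\end{remark}

\subsection{A half-line of $L^p$ eigenvalues}
The example above needs a carefully chosen coefficient. For $p<2$, uncountably many eigenvalues arise from a stable singularity of the Riccati equation.

\begin{definition}
The terminal frame has a \emph{jump fold} at $\tau\in(0,T)$ if it is regular on $(\tau,T]$ and has a limit $\Xi_*$ at $\tau$ with the following properties: $E_3$ is invertible, $E_4$ has rank $n-1$, and $\langle D_4v,v\rangle\ne0$ for $0\ne v\in\ker E_4^\top$.
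\end{definition}

\begin{lemma}\label{cross}
At a jump fold, the terminal frame extends to a complex frame on some interval $[\tau-\ve,T]$. The extension is regular except at $\tau$, the function $\Gamma_3$ is bounded, and $|\Gamma_4|\le C|t-\tau|^{-1/2}$. For $t<\tau$ close to $\tau$, the real space
\[
\Lambda_t=\{\re(\Xi_tu):u\in\mathbb C^n\}=\Ran\re\Xi_t+\Ran\im\Xi_t
\]
has dimension at least $n+1$.
\end{lemma}
\begin{proof}
Let $\delta=\det E_4$. Near $(\tau,\Xi_*)$, equation \eqref{frame} has the form $\dot\Xi=\mathcal N/\delta$. Here $\mathcal N$ and $\delta$ are $C^1$ in $t$ and holomorphic in $\Xi$.

We first compute at $(\tau,\Xi_*)$. Let $a$ span $\ker E_4$ and put $v=Ya$. Then $Xa=H_{44}v$, so $v\ne0$ because $E_3$ is invertible. The matrix $Y^\top E_4$ is symmetric, so $E_4^\top v=0$. Hence $\adj E_4=c_0av^\top$ with $c_0\neq0$. Also $G_4a=D_4^\top v$. The value of $\mathcal N$ and the differential $\ell$ of $\delta$ in $\Xi$ are
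\[
\mathcal N_*=c_0\,b\,v^\top G_4\ \text{ with }\ b=\begin{pmatrix}H_{24}v\\-H_{14}v\end{pmatrix},\qquad
\ell\begin{pmatrix}X'\\Y'\end{pmatrix}=c_0v^\top(X'-H_{44}Y')a .
\]
Consequently
\[
\chi:=\ell(\mathcal N_*)=c_0^2\langle D_4v,v\rangle^2>0 .
\]
As $t\downarrow\tau$ we have $\frac{\dd}{\dd t}\delta^2\to2\chi$, so $\delta^2\sim2\chi(t-\tau)$.

To the left of $\tau$ we seek a solution of the form
\[
\Xi_{\tau-s^2}=\Xi_*+s\,(W_0+W(s)),\qquad W_0=i\sqrt{2/\chi}\;\mathcal N_* .
\]
The equation becomes $sW'=-W_0-W-2\mathcal N/(\delta/s)$. We have $\mathcal N=\mathcal N_*+O(s)$ and $\delta/s=\ell(W_0+W)+O(s)$, and the derivatives of the errors in $W$ are also $O(s)$. Since $\ell(W_0)=i\sqrt{2\chi}$, we obtain an equation of Briot--Bouquet type,
\[
sW'=-(I+\Pi)W+R(s,W),\qquad \Pi W=\ell(W)\mathcal N_*/\chi .
\]
Here $\Pi^2=\Pi$, $|R|\le C(s+|W|^2)$ and $|\partial_WR|\le C(s+|W|)$. For small $s_0$, the map
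\[
W\mapsto\int_0^1(I-\Pi+\lambda\Pi)\,R(\lambda s,W(\lambda s))\,\dd\lambda
\]
is a contraction of a small ball in $\{W\in C([0,s_0]):W(0)=0\}$. Its fixed point solves the equation. Along this solution $\delta\sim i\sqrt{2\chi}\,s$. This proves the bounds on $\Gamma_3,\Gamma_4$ and the absolute continuity across $\tau$.

Finally, as $s\to0$ we have $\re\Xi\to\Xi_*$, and $s^{-1}(\im\Xi)a$ tends to a nonzero multiple of $b$. The linear form $(x,y)\mapsto v^\top(x-H_{44}y)$ vanishes on $\Ran\Xi_*$ and equals $\langle D_4v,v\rangle\ne0$ at $b$. So $b\notin\Ran\Xi_*$, and $\dim\Lambda_t\ge n+1$ for small $s$.
\end{proof}

\begin{lemma}\label{fold}
Suppose that the terminal frame for $\rho$ has a jump fold. Then, for every chain and every $p\in(1,2)$, the number $\rho$ is an $L^p$ eigenvalue of infinite multiplicity.
\end{lemma}
\begin{proof}
Fix $t_2\in(0,\tau)$ with $\dim\Lambda_{t_2}>n$. Every square-integrable $\mathcal F_{t_2}$-measurable vector with values in $\Lambda_{t_2}$ can be written as $\re(\Xi_{t_2}u_{t_2})$ with $u_{t_2}\in L^2$. We have $\Gamma_4\in L^p$ because $p<2$. By Lemmas \ref{basic}(ii) and \ref{decouple}(i), the real part of \eqref{rep} continues this vector to a solution in $\mathcal M^p$ on $[t_2,T]$ with $y_T=0$. It remains to find an infinite-dimensional space of $L^2$ solutions that start from zero and lie in $\Lambda_{t_2}$ at time $t_2$.

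Consider $\Xi'=\re\Xi_{t_2}+\lambda\im\Xi_{t_2}$. For this matrix, $\det E_3\det E_4$ is a polynomial in $\lambda$ that is nonzero at $\lambda=i$. Choose a real $\lambda$ at which it is nonzero. Then $\Xi'$ extends to a real regular frame on some $[t_1,t_2]$ with $t_1>0$. Pick $b'\in\Lambda_{t_2}\setminus\Ran\Xi'_{t_2}$.

For each $\mu\in\mathbb R$ we add a column $\psi$ to $\Xi'$, and use the matrices
\[
\begin{pmatrix}\Gamma'_3&\gamma_3\\0&\mu\end{pmatrix},\qquad\begin{pmatrix}\Gamma'_4&\gamma_4\\0&0\end{pmatrix}
\]
in \eqref{frame}. The first $n$ columns of these equations already hold. The last columns of the algebraic equations determine $\gamma_3,\gamma_4$ linearly in terms of $\psi$, since $E'_3,E'_4$ are invertible. What remains is a linear differential equation for $\psi$, which we solve with $\psi_{t_2}=b'$.

Apply Lemma \ref{decouple}(i) to this frame with $u_{t_1}=(0,\dots,0,1)$. It gives an $L^2$ solution $\xi^\mu$ whose value at $t_1$ is deterministic, and
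\[
\xi^\mu_{t_2}-b'\exp\big(\mu(B_{t_2}-B_{t_1})-\tfrac12\mu^2(t_2-t_1)\big)\in\Ran\Xi'_{t_2}\subset\Lambda_{t_2}.
\]
These solutions are linearly independent as $\mu$ varies. In their span, those that vanish at $t_1$ form a subspace of codimension at most $2n$. Extend them by zero to $[0,t_1]$.
\end{proof}

The matrix $-H_{11}\bar H_{22}$ is a product of two positive definite matrices, so its eigenvalues are positive. We impose the following open condition.

\medskip\noindent\textbf{Assumption (H2)} At $t=T$, the largest eigenvalue of $-H_{11}\bar H_{22}$ is simple, and its eigenvector $e$ satisfies
\[
\langle H_{33}e,e\rangle<\langle H_{44}e,e\rangle,\qquad\langle D_4e,e\rangle\ne0 .
\]

\begin{theorem}\label{halfline}
Let (H1) and (H2) hold. There is $\rho_0$, depending only on $T$ and the coefficients, such that every $\rho>\rho_0$ is an $L^p$ eigenvalue of infinite multiplicity for every chain and every $p\in(1,2)$.
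\end{theorem}
\begin{proof}
By Lemma \ref{fold}, it suffices to find a jump fold for all large $\rho$. A constant change of variables $x\mapsto Sx$, $(y,z,\theta)\mapsto(S^{-\top}y,S^{-\top}z,S^{-\top}\theta)$ preserves \eqref{sys}, (H1) and (H2). So we may assume that
\[
\bar H_{22}(T)=-I,\qquad H_{11}(T)=\Omega^2,\qquad\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n),
\]
where $\omega_1>\omega_l>0$ for $l\ge2$, and that $e$ is the first basis vector.

Put $\ve=\rho^{-1/2}$, $t=T-\ve s$ and $Y=\ve Z$, and let primes denote derivatives in $s$. For bounded $(s,X,Z)$, equation \eqref{frame} becomes
\begin{equation}\label{scaled}
\begin{aligned}
X'&=-Z+O(\ve)-\ve^2\sum_jH_{2j}Z\Gamma_j,\\
Z'&=\Omega^2X+O(\ve)+\ve\sum_jH_{1j}Z\Gamma_j,
\end{aligned}
\end{equation}
with $E_j=X-\ve H_{jj}Z$. The limiting solution is $P(s)=(\cos\Omega s,\ \Omega\sin\Omega s)$. Its first component is invertible for $s<s_1:=\pi/(2\omega_1)$. At $P(s_1)$ we have $Ze=\omega_1e$ and $\adj X=c_1ee^\top$ with $c_1>0$.

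Let $\delta_j=\det E_j$ and $A=\adj E_4$. We work in a small fixed ball $\mathcal U$ about $P(s_1)$, with $s\le s_1+1$, $\delta_4>0$ and $\ve$ small. By (H2),
\begin{equation}\label{gap}
\delta_3-\delta_4=\ve\tr\big((\adj X)(H_{44}-H_{33})Z\big)+O(\ve^2)\ge c\ve .
\end{equation}
Hence $|\Gamma_3|\le C/\ve$ and $|\Gamma_3|+|\Gamma_4|\le C/\delta_4$. From \eqref{scaled},
\[
E_4'=-Z+O(\ve)-\ve^2D_4Z\Gamma_4,\qquad\Gamma_4=\delta_4^{-1}A(H_{41}E_4+\ve D_4^\top Z).
\]
Using $\delta_4'=\tr(AE_4')$ and $E_4A=\delta_4I$, we get
\[
-\delta_4'=\tr(AZ)+O(\ve)+\frac{\ve^3}{\delta_4}\tr(AD_4ZAD_4^\top Z).
\]
At $P(s_1)$ and $\ve=0$, the two traces equal $c_1\omega_1$ and $c_1^2\omega_1^2\langle D_4e,e\rangle^2$. Both are positive. Thus, in $\mathcal U$,
\begin{equation}\label{speed}
-\delta_4'\ge c(1+\ve^3/\delta_4),\qquad|X'|+|Z'|\le C(1+\ve/\delta_4).
\end{equation}

Fix $s_0<s_1$ close to $s_1$, and put $d=2\det\cos\Omega s_0$. On $[0,s_0]$, \eqref{scaled} is a regular perturbation of the limiting equation. For small $\ve$, the frame is therefore regular there and close to $P$, and $0<\delta_4(s_0)\le d$.

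By \eqref{speed}, after $s_0$ the frame can remain in $\mathcal U\cap\{\delta_4>0\}$ for a time at most $d/c$. During this time its path has length at most
\[
\frac Cc\int_0^d\frac{\delta+\ve}{\delta+\ve^3}\,\dd\delta\le\frac Cc\big(d+\ve\log(1+d\ve^{-3})\big).
\]
This is as small as we wish if we choose first $s_0$ and then $\ve$. So the frame stays inside $\mathcal U$ and converges to a point where $\delta_4=0$, at a time $\tau=T-O(\ve)>0$.

At that point $E_3$ is invertible by \eqref{gap}. The matrix $A$ is close to $c_1ee^\top$, so $E_4$ has rank $n-1$ and $\ker E_4^\top$ is spanned by a vector close to $e$. By (H2), this is a jump fold.
\end{proof}

The theorem includes the symmetric case $r\equiv1$. There, by Theorem \ref{countable}, all but countably many of these eigenvalues disappear at $p=2$.

\section{One-dimensional Case}
We now determine all eigenvalues under the following assumption.

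\medskip\noindent\textbf{Assumption (H3)} $n=1$, and $D_3(t)D_4(t)\ne0$ for all $t\in[0,T]$.

\subsection{The set of eigenvalues}
Put $\kappa=\max(H_{33},H_{44})<0$.

\begin{lemma}\label{time}
Under (H1) and (H3), there are numbers $0<\rho_1<\rho_*<\infty$ with the following properties.

(i) The terminal frame is regular on $[0,T]$ if and only if $\rho<\rho_*$. For such $\rho$, we have $X_0=0$ if and only if $\rho=\rho_1$.

(ii) For $\rho\ge\rho_*$ its maximal interval is $(\tau(\rho),T]$, and $\tau$ is an increasing homeomorphism from $[\rho_*,\infty)$ onto $[0,T)$. The frame has a limit at $\tau$, with $X_\tau Y_\tau\ne0$.

(iii) As $t\downarrow\tau$, the function $\Gamma_j$ is bounded if $H_{jj}(\tau)<\kappa(\tau)$, and $|\Gamma_j|\asymp(t-\tau)^{-1/2}$ otherwise. If $H_{33}(\tau)<H_{44}(\tau)$, then $2(t-\tau)\Gamma_4^2\to1$.
\end{lemma}
\begin{proof}
On the maximal interval $E_j>0$. At a zero of $Y$ we therefore have $\dot Y=-H_{11}X<0$, so $Y>0$ for $t<T$. The function $k=X/Y$ satisfies $k>\kappa$, $k_{T-}=+\infty$ and the dual Riccati equation
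\begin{equation}\label{dual}
\dot k=H_{22}-\rho\bar H_{22}+2H_{12}k+H_{11}k^2+\sum_{j=3}^4\frac{(H_{2j}+H_{1j}k)^2}{k-H_{jj}} .
\end{equation}
Moreover,
\begin{equation}\label{GY}
\Gamma_j=H_{1j}+\frac{D_j}{k-H_{jj}},\qquad-\dot Y=\Big(H_{11}k+H_{12}+\sum_jH_{1j}\Gamma_j\Big)Y .
\end{equation}

The right side of \eqref{dual} is positive for large $k$, so $k$ stays bounded above as $t$ decreases. Let $g=k-\kappa$. By (H3), whenever $g$ is small,
\begin{equation}\label{g}
c\le\frac{\dd}{\dd t}g^2\le C\quad\text{a.e.},
\end{equation}
locally uniformly in $\rho$. Hence either the frame is regular on $[0,T]$, or there is $\tau\ge0$ with $g^2\asymp t-\tau$ as $t\downarrow\tau$.

In the second case, $k-H_{jj}=g+O(t-\tau)$ whenever $H_{jj}(\tau)=\kappa(\tau)$. If this equality holds only for $j=4$, then $\frac{\dd}{\dd t}g^2\to2D_4(\tau)^2$. Together with \eqref{GY}, this gives (iii). Both $\Gamma_j$ are integrable, so $Y$ has a positive limit $Y_\tau$, and $X_\tau=\kappa(\tau)Y_\tau\ne0$.

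Next let $\rho<\rho'$ and $\Delta=k^\rho-k^{\rho'}$. Comparison of the equations for $1/k$, which are regular at $T$, gives $\Delta>0$ near $T$. Each fraction in \eqref{dual} equals $D_j^2/(k-H_{jj})$, which decreases in $k$, plus an affine function of $k$. Hence $\dot\Delta\le C\Delta$ away from $T$, and $\Delta$ stays bounded away from zero as $t$ decreases. It follows that if the frame for $\rho$ ends at $\tau(\rho)$, then the frame for $\rho'$ ends at a time $\tau(\rho')>\tau(\rho)$.

For $\rho=0$ and $k=0$, the right side of \eqref{dual} is $H_{22}-\sum_jH_{2j}^2/H_{jj}$, which is negative by (H1). So for $\rho=0$ we have $k>0$ on $[0,T)$. For large $\rho$ we have $\dot k\ge c(\rho+k^2)$, so the maximal interval has length $O(\rho^{-1/2})$. Regularity on $[0,T]$ is an open condition in $\rho$. It therefore holds exactly on an interval $(-\infty,\rho_*)$ with $0<\rho_*<\infty$, and $\tau(\rho)\to T$ as $\rho\to\infty$.

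Put $\tau=0$ for $\rho<\rho_*$. Let $\rho\ge\rho_*$, and take $t>\tau(\rho)$ close to $\tau(\rho)$. For $\rho'$ close to $\rho$, the frame is regular on $[t,T]$ and $g^{\rho'}_t$ is small. By \eqref{g},
\[
t-(g^{\rho'}_t)^2/c\le\tau(\rho')\le t .
\]
Thus $\tau$ is continuous and $\tau(\rho_*)=0$, which proves (ii).

The same argument gives $g_0\to0$, that is $k_0\to\kappa(0)<0$, as $\rho\uparrow\rho_*$. Since $k_0$ is continuous and strictly decreasing in $\rho$, and positive at $\rho=0$, it has a unique zero $\rho_1\in(0,\rho_*)$.
\end{proof}

Define the open set
\[
\mathcal O=\{\rho>\rho_*:\ H_{33}(\tau(\rho))<H_{44}(\tau(\rho))\}.
\]
It consists of the $\rho$ for which the solution of \eqref{dual} ends, at a positive time, at the pole that belongs to the chain alone.

\begin{theorem}\label{oned}
Let (H1) and (H3) hold. For every chain,
\[
\Sigma_p(\alpha)=\begin{cases}\{\rho_1\}\cup\mathcal O,&1<p<2,\\ \{\rho_1\},&2\le p<\infty .\end{cases}
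\]
The eigenvalue $\rho_1$ is simple. For $p<2$, every point of $\mathcal O$ has infinite multiplicity.
\end{theorem}
\begin{proof}
Let $\rho<\rho_*$. By Lemma \ref{decouple}, the solutions with $y_T=0$ are parametrized by $u_0\in\mathbb R$, and $x_0=X_0u_0$. They have all moments because the $\Gamma_j$ are bounded. So $\rho_1$ is the only eigenvalue in this range, and it is simple.

Let $\rho\ge\rho_*$, and take a solution in $\mathcal M^p$ with $x_0=0$ and $y_T=0$. By Lemma \ref{decouple}, $\xi=\Xi u$ on $(\tau,T]$. For $s>\tau$,
\begin{equation}\label{product}
u_T=u_s\,\mathcal E^B_s\,\mathcal E^V_s,
\end{equation}
where
\[
\mathcal E^B_s=e^{\int_s^T\Gamma_3\dd B-\frac12\int_s^T\Gamma_3^2\dd t},\qquad
\mathcal E^V_s=e^{-\int_s^Tr\Gamma_4\dd t}\prod_{s<t\le T}(1+\Gamma_4(t)\Delta V_t).
\]
As $s\downarrow\tau$, $u_s$ has a finite limit $u_\tau$, because $\xi$ is right-continuous and $\Xi_\tau\ne0$. The factor $\mathcal E^V_s$ also has a finite limit, because $\Gamma_4$ is integrable and there are finitely many jumps.

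If $H_{33}(\tau)\ge H_{44}(\tau)$, then $\int_\tau^T\Gamma_3^2\,\dd t=\infty$, so $\mathcal E^B_s\to0$ in probability. Hence $\xi_T=0$, and the solution is zero by \eqref{back}.

If $H_{33}(\tau)<H_{44}(\tau)$, then $\Gamma_3$ is bounded and \eqref{product} holds at $s=\tau$. When $\rho=\rho_*$ we have $\tau=0$, and $x_0=0$ forces $u_0=0$, so the solution is again zero.

There remains $\rho\in\mathcal O$. Here the frame has a jump fold, and Lemma \ref{fold} settles the case $p<2$. For a Poisson process of rate $\sigma$ and a function $f\geq0$, the product of $f$ over the jump times has mean $\exp(\sigma\int(f-1)\dd t)$. By \eqref{product}, the Markov property and Lemma \ref{doob}, it follows that on $\{x_\tau\ne0\}$
\begin{equation}\label{moment}
\E\big[|x_T|^q\,\big|\,\mathcal F_\tau\big]\asymp|x_\tau|^q\exp\Big(\sigma(Q)\int_\tau^T|1+\Gamma_4|^q\,\dd t\Big),
\end{equation}
with constants independent of $q\in[1,2]$. For $q=2$ the integral diverges, and both sides are infinite. An $L^2$ solution therefore has $x_\tau=0$, hence $\xi_T=0$, and it is zero by \eqref{back}.
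\end{proof}

\begin{remark}
For constant coefficients, $\mathcal O=(\rho_*,\infty)$ if $H_{33}<H_{44}$, and $\mathcal O$ is empty otherwise. For example, take
\begin{gather*}
H_{11}=H_{23}=H_{24}=1,\qquad H_{12}=H_{13}=H_{14}=0,\\
H_{22}=H_{33}=-2,\qquad H_{44}=\bar H_{22}=-1 .
\end{gather*}
Exchanging the values of $H_{33}$ and $H_{44}$ leaves the Riccati equation \eqref{dual} unchanged. It nevertheless removes a whole half-line of $L^p$ eigenvalues for each $p\in(1,2)$.
\end{remark}

\subsection{The order of growth of the moments}
Under (H3) the eigenvalues do not depend on $Q$. The eigenfunctions for $\rho\in\mathcal O$ still determine $\sigma(Q)$, through a limit that does not depend on the coefficients.

\begin{theorem}\label{growth}
Let (H1) and (H3) hold, let $\rho\in\mathcal O$ and $\tau=\tau(\rho)$, and let $1<p<2$. For every $L^p$ eigenfunction of $\rho$, the event $\{x_\tau\ne0\}$ has positive probability. Almost surely on this event,
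\[
\lim_{q\uparrow2}\,(2-q)\log\E\big[|x_T|^q\,\big|\,\mathcal F_\tau\big]=\sigma(Q).
\]
\end{theorem}
\begin{proof}
If $x_\tau=0$ almost surely, the solution is zero by \eqref{product} and \eqref{back}. By Lemma \ref{time}(iii), $|1+\Gamma_4|\sim(2(t-\tau))^{-1/2}$ as $t\downarrow\tau$, and $\Gamma_4$ is bounded away from $t=\tau$. Hence, as $q\uparrow2$,
\[
\int_\tau^T|1+\Gamma_4|^q\,\dd t\sim\int_\tau^T(2(t-\tau))^{-q/2}\,\dd t\sim\frac1{2-q}.
\]
Inserting this in \eqref{moment} proves the claim.
\end{proof}

\end{document}
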